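# Gradient exchange processes in economies with kinks and corners

Claude

*Autonomous unpublished manuscript*

## Abstract

The "M70" and "MDP" exchange processes are known to converge to an efficient allocation when utility functions are smooth and strictly concave and keep the agents off the boundary. This note dispenses with all three requirements. Utility functions are monotone, quasi-concave, locally Lipschitz and regular in the sense of Clarke, and the initial allocation satisfies a survival condition. Both processes then have solutions. Every solution is individually monotone, has finite length and converges to a Pareto efficient allocation. The fraction of resources wasted at time $t$ is at most $C/t$, where $C$ depends on the aggregate endowment alone. The MDP solution is unique if the agents cannot run out of numéraire and its marginal utility is locally Lipschitz. For either process, uniqueness can fail when utilities are concave with Hölder continuous gradients, whatever the exponent below one.

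## 1. Introduction

d'Aspremont and Tulkens (1980) derived two exchange processes from the gradient projection method: the "M70" process of Malinvaud (1970–1971), and the "MDP" process of Malinvaud (1972) and Drèze and de la Vallée Poussin (1971). Their Propositions 2 and 3 state that each has a unique solution, which converges to a Pareto efficient allocation. Utility functions are assumed to be $C^2$, to be strictly concave, and to tend to $-\infty$ at the boundary. This excludes perfect substitutes, piecewise linear preferences, and agents who do not consume every commodity. No speed of convergence is given.

Some of these restrictions have been relaxed in related work. Henry (1972), Champsaur et al. (1977) and Cornet (1983) deal with the discontinuities that nonnegativity constraints create in planning procedures with differentiable utilities. Flåm (2013) studies bilateral barter under transferable utility. The closest results concern a different system, multiobjective steepest descent. Extending Attouch and Goudou (2014), Attouch et al. (2015) prove existence and convergence to a weak Pareto optimum for nonsmooth convex objectives. Yin (2025) obtains a rate $O(1/t)$ for a normalized version with smooth convex objectives. Descent curves of a single nonsmooth quasi-convex function are constructed by Daniilidis, Drusvyatskiy and Lewis (2015).

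We treat the M70 and MDP processes themselves, allowing kinks, flat pieces and corners at once. The main difficulty is existence. The welfare weights in these processes are endogenous and jump at a kink, and the usual remedy of convexifying the right hand side can make an agent worse off. We use instead the fact that both processes divide a surplus into shares that are *convex* functions of the trade. The third process of d'Aspremont and Tulkens has fixed weights. For concave utilities it falls under the theory of Brézis (1973) and Bruck (1975), and we leave it aside.

Section 2 states the assumptions. Section 3 contains the main result, on existence, convergence and speed. Sections 4 and 5 examine what remains of uniqueness for each process, and Section 6 offers some comparative remarks.

## 2. Optimality conditions for an economy with kinks and corners

The agents are indexed by $i\in N=\{1,\dots,n\}$ and the commodities by $h\in M=\{1,\dots,m\}$. Commodity 1 is the numéraire. The aggregate endowment $\omega$ satisfies $\underline\omega=\min_h\omega_h>0$. Norms are Euclidean, and $c,C$ denote positive constants that may change from line to line.

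Agent $i$ has a utility function $u_i$ defined on an open convex set $O_i\subset\mathbb R^m$. His consumption set is $X_i=O_i\cap\mathbb R^m_+$. We assume:

(i) Each $u_i$ is locally Lipschitz, and its one-sided directional derivatives exist and satisfy
$$u_i'(x_i;d_i)=\min\{g\cdot d_i\mid g\in\partial u_i(x_i)\},\tag{1}$$
where $\partial u_i$ is the generalized gradient of Clarke (1983) (*regularity* assumption).

(ii) Each $u_i$ is quasi-concave on $X_i$ (*convexity* assumption).

(iii) There is a set $D\subset M$ containing 1 such that, for all $i$ and $x_i\in X_i$, every $g\in\partial u_i(x_i)$ is nonnegative and has $g_h>0$ for $h\in D$ (*monotonicity* assumption).

Every concave function satisfies (i) and (ii), with $\partial u_i$ its superdifferential. So does every quasi-concave $C^1$ function. Recall that $\partial u_i$ is locally bounded, has a closed graph, and has nonempty convex values.

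Let $X=\{x\in\prod_iX_i\mid\sum_ix_i=\omega\}$ be the set of feasible allocations. Given an initial allocation $x^0\in X$, put
$$U=\{x\in X\mid u_i(x_i)\ge u_i(x_i^0)\ \ \forall\, i\in N\}.$$

(iv) $U$ is compact, and at each of its allocations every agent holds a positive amount of some commodity in $D$ (*survival* condition).

The economy of d'Aspremont and Tulkens satisfies (i)–(iv), with $O_i$ the open orthant and $D=\{1\}$. At the other extreme, if each $O_i$ contains the box $[0,\omega]$ and $D=M$, then (iv) only says that $x_i^0\neq0$ for all $i$.

The role of the gradient of $u_i$ will be played by the set
$$Q_i(x_i)=\partial u_i(x_i)+\Gamma(x_i),\qquad \Gamma(x_i)=\{\nu\in\mathbb R^m_+\mid\nu\cdot x_i=0\},$$
in which $\Gamma(x_i)$ collects the multipliers of the nonnegativity constraints. Its elements are supporting prices:
$$q\cdot(y_i-x_i)\ge0\quad\text{if } q\in Q_i(x_i),\ y_i\in X_i,\ u_i(y_i)\ge u_i(x_i).\tag{2}$$
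This follows from (1), because $u_i'(x_i;y_i-x_i)\ge0$ by (ii) and $\nu\cdot(y_i-x_i)=\nu\cdot y_i\ge0$.

We measure inefficiency by the complement of Debreu's (1951) coefficient of resource utilization. Say that $y\in\prod_iX_i$ *saves* $\varepsilon\ge0$ *at* $x$ if $\sum_iy_i=(1-\varepsilon)\omega$ and $u_i(y_i)\ge u_i(x_i)$ for all $i$. The *waste* $\Lambda(x)$ is the supremum of such $\varepsilon$. It depends on preferences only, and it cannot increase when utility levels rise.

*If $x\in U$ is not Pareto efficient, then $\Lambda(x)>0$.* Indeed, let $y\in X$ dominate $x$, strictly for agent $j$. By (iv), $y_j$ contains some commodity of $D$. After $j$ has given a little of it to each other agent, everybody is strictly better off than at $x$. This remains true when all bundles are multiplied by $1-\varepsilon$, for small $\varepsilon>0$.

## 3. The two gradient projection processes

Given $q_i\in Q_i(x_i)$ for each $i$, define the weights $\lambda_i=1/\|q_i\|$ for the M70 process and $\lambda_i=1/q_{i1}$ for the MDP process. Put $v_i=\lambda_iq_i$ and $p=\frac1n\sum_iv_i$. The trade $d=\Phi(q)$ is given by the following formulas.

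*M70 Process:*
$$d_i=v_i-p.\tag{3}$$

*MDP Process*, with fixed shares $\delta_i\ge0$ adding up to one:
$$d_{ih}=v_{ih}-p_h\ \ (h\ne1),\qquad d_{i1}=-\sum_{h\ne1}v_{ih}d_{ih}+\delta_i\sum_{j\in N}\sum_{h\neq1}d_{jh}^2.\tag{4}$$

A *solution* is a locally absolutely continuous function $x:[0,\infty)\to X$, with $x(0)=x^0$, such that for almost every $t$ we have $\dot x(t)=\Phi(q)$ for some $q\in\prod_iQ_i(x_i(t))$. At interior allocations of a $C^1$ economy, these are exactly the equations (9) and (13)–(14) of d'Aspremont and Tulkens.

We do not replace the set of trades by its convex hull. To see why, take the M70 process with $u_1=\min\{2x_{11}+x_{12},\,x_{11}+2x_{12}\}$ and $u_2=x_{21}+x_{22}$. Interior allocations with $x_{11}=x_{12}$ are efficient. Yet the average of agent 1's trades on the two sides of the kink is $\frac12(3/\sqrt{20}-1/\sqrt2)(1,1)$, which takes both commodities away from him.

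The two processes have a common form. For M70, let $E$ be the identity. For MDP, let $E$ replace every numéraire coordinate by zero. In both cases
$$\sum_id_i=0,\qquad Ed_i=v_i-p\quad\forall\, i\in N.\tag{5}$$
Define the nonnegative quadratic forms
$$\gamma_i(d)=\tfrac12\|d_i\|^2+\tfrac1{2n}\|d\|^2\quad\text{(M70)},\qquad\gamma_i(d)=\delta_i\|Ed\|^2\quad\text{(MDP)}.$$
For arbitrary vectors $v_i$ with mean $p$, (5) implies
$$\sum_iv_i\cdot d_i=\|Ed\|^2=\sum_i\gamma_i(d).\tag{6}$$
In the M70 case it also implies, on expanding the squares,
$$v_i\cdot d_i-\gamma_i(d)=\tfrac12\Big(\|v_i\|^2-\tfrac1n\sum_j\|v_j\|^2\Big).\tag{7}$$
By (7) or by (4), the trade $d=\Phi(q)$ therefore satisfies
$$v_i\cdot d_i=\gamma_i(d)\quad\forall\, i\in N.\tag{8}$$

**Lemma 1** *Both processes are individually monotone: along any solution, $\lambda_i\dot u_i=\gamma_i(\dot x)\ge0$ for all $i$ and almost all $t$. In particular, solutions remain in $U$.*

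**Proof** Along any absolutely continuous curve in $X$, the function $u_i(x_i(t))$ is absolutely continuous. At a time $t>0$ where both are differentiable, $\dot u_i=u_i'(x_i;\dot x_i)=-u_i'(x_i;-\dot x_i)$. Moreover, a coordinate that vanishes at $t$ is at a minimum. Hence, by (1),
$$g\cdot\dot x_i=\dot u_i\quad\forall\, g\in\partial u_i(x_i),\qquad\dot x_{ih}=0\ \text{ if }x_{ih}=0.\tag{9}$$
Along a solution this gives $v_i\cdot\dot x_i=\lambda_i\dot u_i$, and (8) applies. ■

By (iv), we can fix a relatively open neighborhood $V$ of $U$ in $X$, with compact closure in $X$, on which every agent still holds some commodity of $D$. On $V$, the elements $g$ of $\partial u_i(x_i)$ satisfy $\|g\|\le C$ and $g_1\ge c$.

**Lemma 2** *Let $x\in V$, let $q_i=g_i+\nu_i$ with $g_i\in\partial u_i(x_i)$ and $\nu_i\in\Gamma(x_i)$, and let $d=\Phi(q)$.*

*(a) If $y$ saves $\varepsilon$ at $x$, then $Ed\cdot(y-x)\ge\varepsilon\underline\omega$. Consequently $\underline\omega\,\Lambda(x)\le\sqrt2\,\|\omega\|\,\|Ed\|$.*

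*(b) If $\nu_{ih}d_{ih}\le0$ for all $i$ and $h$, then $\|Ed\|\le\|v\|\le C$ and $\|d\|\le C\|Ed\|$, with $C$ independent of $x$ and $q$.*

**Proof** (a) By (5) and (2),
$$Ed\cdot(y-x)=\sum_i(v_i-p)\cdot(y_i-x_i)\ge\varepsilon\,p\cdot\omega.$$
In both processes $p\ge0$ and $\sum_hp_h\ge1$, so $p\cdot\omega\ge\underline\omega$. The second claim follows because $x$ and $y$ are nonnegative, whence
$$\|x-y\|^2\le\|x\|^2+\|y\|^2\le2\|\omega\|^2.\tag{10}$$

(b) The inequality $\|Ed\|\le\|v\|$ follows from (5), and the rest needs proof only for MDP. We have $\lambda_i\le1/c$ and
$$\|Ed\|^2=\sum_iv_i\cdot Ed_i\le\sum_i\lambda_ig_i\cdot Ed_i\le C\|Ed\|,$$
so $Ed$ is bounded. Each commodity $h\neq1$ is held by some agent $i$, for whom $v_{ih}=\lambda_ig_{ih}\le C$. Thus $p_h=v_{ih}-d_{ih}$ is bounded, and by (5) so is $v$. Finally, (4) gives $|d_{i1}|\le C\|Ed\|$. ■

We can now state the main result.

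**Proposition 1** *Under assumptions (i)–(iv), the M70 process and the MDP process each have a solution starting at $x^0$. Every solution has finite length and converges to a Pareto efficient allocation. Moreover,*
$$\Lambda(x(t))\le\frac{\|\omega\|^2}{\underline\omega\,t}\quad\forall\, t>0,\qquad\text{and}\qquad\lim_{t\to\infty}t\,\Lambda(x(t))=0.\tag{11}$$

Two published results will be used.

*Viability* (Haddad 1981; Aubin and Cellina 1984, Chapter 4). Let $K$ be a locally compact subset of a Euclidean space, and let $F$ be an upper semicontinuous correspondence on $K$ with convex compact values. Suppose that for each $z\in K$ some $w\in F(z)$ satisfies $\operatorname{dist}(z+sw,K)=o(s)$ as $s\downarrow0$. Then from each point of $K$ there starts a solution of $\dot z\in F(z)$ that stays in $K$ for a positive time.

*Self-contracted curves* (Daniilidis, David et al. 2015, extending Manselli and Pucci 1991). Let $z(\cdot)$ be a bounded curve in a Euclidean space with $\|z(t_2)-z(t_3)\|\le\|z(t_1)-z(t_3)\|$ whenever $t_1\le t_2\le t_3$. Then its length is at most its diameter times a constant depending only on the dimension.

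In the existence proof we relax (8) to an inequality and recover equality from the chain rule. This device is borrowed from De Giorgi's approach to gradient flows (see Ambrosio et al. 2005). Bressan et al. (1989) make a related use of the chain rule for nonconvex differential inclusions.

**Proof**

1. *Existence*

(a) Let $R$ be a constant, to be fixed in (b). For $x\in V$, let $F(x)$ be the set of pairs $(d,r)\in\mathbb R^{nm}\times\mathbb R^n$ for which there exist numbers $\lambda_i\ge0$ and vectors $v_i$, with mean $p$, such that $\|(d,r,v)\|\le R$, (5) holds, and for all $i$
$$v_i\in\lambda_i\,\partial u_i(x_i)+\Gamma(x_i),\qquad r_i\ge0,\qquad\lambda_ir_i\ge\gamma_i(d),\tag{12}$$
$$\|v_i\|\le1\le\sum_hv_{ih}\quad\text{(M70)},\qquad v_{i1}=1\quad\text{(MDP)}.\tag{13}$$
These conditions define a convex set of vectors $(d,r,\lambda,v)$. Indeed, the first condition in (12) describes a convex cone in $(\lambda_i,v_i)$. The last reads $\sqrt{\lambda_ir_i}\ge\sqrt{\gamma_i(d)}$, with a concave left side and a convex right side.

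Since $v_{i1}\le1$, we have $\lambda_i\le1/c$. The graphs of $\partial u_i$ and $\Gamma$ are closed. So $F$ is bounded and has a closed graph, and it is therefore upper semicontinuous with convex compact values.

(b) We show that $F(x)$ contains a pair with
$$d_{ih}\ge0\ \text{ if }x_{ih}=0,\qquad r_i=u_i'(x_i;d_i).\tag{14}$$
For $k=1,2,\dots$, consider the convex compact sets
$$Q_i^k=\partial u_i(x_i)+\big(\Gamma(x_i)\cap[0,k]^m\big).$$
The map $\Phi$ is continuous on their product. By Kakutani's theorem there is a $q$ in this product such that, with $d=\Phi(q)$, each $q_i$ minimizes the scalar product with $d_i$ over $Q_i^k$.

Write $q_i=g_i+\nu_i$, $r_i=u_i'(x_i;d_i)$ and $d_{ih}^-=\max\{-d_{ih},0\}$. Minimality gives $g_i\cdot d_i=r_i$, and $\nu_{ih}d_{ih}=-kd_{ih}^-$ whenever $x_{ih}=0$. By (8),
$$0\le\gamma_i(d)=\lambda_i\Big(r_i-k\sum_{h:\,x_{ih}=0}d_{ih}^-\Big).\tag{15}$$
Hence (5), (12) and (13) hold. By Lemma 2(b), $\|(d,r,v)\|$ is bounded independently of $k$ and $x$, and we take this bound for $R$. Then $(d,r)\in F(x)$, and (15) gives $d_{ih}^-\le R/k$ whenever $x_{ih}=0$. Any accumulation point as $k\to\infty$ belongs to $F(x)$ and satisfies (14).

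(c) The set $K=\{(x,u_1(x_1),\dots,u_n(x_n))\mid x\in V\}$ is locally compact. For a pair satisfying (14), $x+sd$ lies in $V$ for small $s>0$, and $u_i(x_i+sd_i)=u_i(x_i)+sr_i+o(s)$. The viability theorem thus yields a curve from $x^0$ with $(\dot x,\dot u)\in F(x)$ almost everywhere. It stays in the compact set $U$, because $\dot u_i\ge0$, and its speed is at most $R$. A maximal such curve is therefore defined on $[0,\infty)$. We choose the associated $\lambda(t)$ and $v(t)$ measurably.

(d) Fix a time at which this inclusion and (9) hold. By (9) and (12),
$$v_i\cdot\dot x_i=\lambda_i\dot u_i\ge\gamma_i(\dot x)\quad\forall\, i\in N.$$
By (6), the two sides have the same sum over $i$. All these inequalities are therefore equalities, and (8) holds.

(e) At such a time all weights are positive. Suppose first that they all vanish. Then $E\dot x=0$ by (6) and (d), so $p=v_i\in\Gamma(x_i)$ for every $i$. This gives $p\cdot\omega=0$, contrary to (13). Hence some weight is positive, and by (iii) $p_h>0$ for all $h\in D$.

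Now suppose $\lambda_i=0$. For every commodity $h$ held by $i$ we have $v_{ih}=0$, which in the MDP case forces $h\ne1$. So $\dot x_{ih}=-p_h\le0$, with strict inequality for at least one $h\in D$. The other coordinates of $\dot x_i$ vanish. By (9) and (iii), $\dot u_i<0$, contrary to (12).

(f) We may thus put $q_i=v_i/\lambda_i\in Q_i(x_i)$. For MDP, (5), (8) and (13) say that $\dot x=\Phi(q)$, as required.

For M70, (7) and (8) show that the $v_i$ all have the same norm $\theta(t)$, which lies in $[m^{-1/2},1]$ by (13). Hence $\dot x=\theta(t)\Phi(q)$. The change of time $s=\int_0^t\theta$ is Lipschitz with a Lipschitz inverse, and it turns the curve into a solution.

2. *Convergence*

(a) Let $x(\cdot)$ be any solution, and let $y$ save $\varepsilon$ at $x(T)$. By Lemma 1, $y$ saves $\varepsilon$ at $x(t)$ for all $t\le T$. Lemma 2(a) gives
$$\frac{d}{dt}\,\tfrac12\|E(x(t)-y)\|^2\le-\varepsilon\underline\omega\quad\text{for almost all }t\le T.\tag{16}$$
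Integrating and using (10), we find $\varepsilon\underline\omega T\le\|\omega\|^2$. This is the first part of (11).

(b) With $y=x(T)$ and $\varepsilon=0$, (16) shows that the bounded curve $Ex(\cdot)$ is self-contracted. So it has finite length. By (9), Lemma 2(b) applies at almost every time, and $\|\dot x\|\le C\|E\dot x\|$. Hence $x(\cdot)$ has finite length and converges to some $x^*\in U$.

(c) By Lemma 1, $\Lambda(x^*)\le\Lambda(x(t))$ for all $t$. Thus $\Lambda(x^*)=0$, and $x^*$ is Pareto efficient. Finally, $\Lambda(x(t))$ is nonincreasing, and it is integrable by (b) and Lemma 2(a). Therefore $t\Lambda(x(t))\le2\int_{t/2}^t\Lambda(x(s))\,ds\to0$. ■

**Corollary 1** *If in addition each $u_i$ is the minimum of finitely many affine functions, every solution of either process reaches a Pareto efficient allocation in finite time and stays there.*

**Proof** The set $\prod_iQ_i(x_i)$ takes only finitely many values. By Lemma 2(a), $\|E\Phi\|$ has a positive lower bound on each value taken at an inefficient $x\in U$. So $\|\dot x\|\ge c$ as long as $x(t)$ is inefficient, and this lasts a finite time because the length is finite. Afterwards no utility can rise, so $\dot x=0$ by Lemma 1, (6) and Lemma 2(b). ■

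## 4. Uniqueness and the "M70" process

Suppose that the gradients $\nabla u_i$ are locally Lipschitz and that $U$ consists of strictly positive allocations. Then (3) is a locally Lipschitz differential equation, and its solution is unique. We show that Hölder continuity is not enough.

Fix $\alpha\in(0,1)$, and write $C^{1,\alpha}$ for the functions whose gradient is Hölder continuous with exponent $\alpha$. We shall choose the trajectories first and fit utility functions to them afterwards. For this we use Theorem 1.2 of Azagra and Mudarra (2017), in the following form. *If numbers $f(P)$ and vectors $G(P)$ are given on a subset of $\mathbb R^m$, and if for some $c>0$ and all $P,P'$ in that subset*
$$\Delta(P,P')\overset{\text{def}}{=}f(P)+G(P)\cdot(P'-P)-f(P')\ge c\,\|G(P)-G(P')\|^{1+1/\alpha},\tag{17}$$
*then they are the values and gradients of a concave $C^{1,\alpha}$ function on $\mathbb R^m$.* (The Hölder continuity of $G$ required in their statement follows by adding (17) for $(P,P')$ and for $(P',P)$.)

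**Lemma 3** *Let $2\le l\le k$ and $2k\le l\min\{3,1+1/\alpha\}$. Let $Y_+$ and $Y_-$ be $C^1$ curves on $[0,T]$ starting at $0$. Let $a_\pm,b,d,\xi$ be continuous vector functions on $[0,T]$, and let $v$ be a vector with $v\cdot d(0)>0$. Suppose that all these functions are smooth for $t>0$ and that, as $t\to0$,*
$$\dot Y_\pm=d\pm\dot\xi+O(t^{2l}),\qquad a_\pm=v\pm b+O(t^{2l}),$$
$$\xi=O(t^k),\qquad\dot\xi,\,b=O(t^l),\qquad\ddot Y_\pm=O(1/t),\qquad\dot a_\pm=O(1),$$
$$b\cdot\Big(\xi-\frac{v\cdot\xi}{v\cdot d}\,d\Big)\le-c\,t^{2k-1}.\tag{18}$$
*Then, after $T$ is reduced, the two curves meet only at $0$, and there is a concave $C^{1,\alpha}$ function whose gradient at $Y_\pm(t)$ is a positive multiple of $a_\pm(t)$.*

**Proof** Put
$$b_\pm=\frac{v\cdot\dot Y_\pm}{a_\pm\cdot\dot Y_\pm}\,a_\pm-v=\pm\Big(b-\frac{b\cdot d}{v\cdot d}\,v\Big)+O(t^{2l}).$$
Then $b_\pm\cdot\dot Y_\pm=0$. The functions $b_\pm$ are Lipschitz, since $\dot b_\pm=O(\|\dot a_\pm\|+t^l\|\ddot Y_\pm\|)$. Also $Y_+-Y_-=2\xi+O(t^{2l+1})=O(t^k)$. By (18) and $3l\ge2k$, we have for small $t$
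$$b_\pm\cdot(Y_\mp-Y_\pm)\ge c\,t^{2k-1},\qquad b_\pm\cdot\dot Y_\mp=b_\pm\cdot(\dot Y_\mp-\dot Y_\pm)=O(t^{2l}).\tag{19}$$

At $P=Y_\pm(t)$, put $\ell=v\cdot P$ and prescribe
$$f=\ell-\ell^2/2,\qquad G=(1-\ell)(v+b_\pm(t)).$$
Let $P'$ be the point with parameter $t'$ on either curve, and let $\ell'=v\cdot P'$. Set $\chi=0$ if $P$ and $P'$ are taken on the same curve, and $\chi=1$ otherwise. Direct computation gives
$$\Delta(P,P')=\tfrac12(\ell'-\ell)^2+(1-\ell)\,b_\pm(t)\cdot(P'-P).$$

For $t>0$, each curve satisfies
$$Y(t')=Y(t)+(t'-t)\dot Y(t)+O\big((t'-t)^2/t\big).$$
This follows from the bound on $\ddot Y$ when $|t'-t|\le t/2$, and from the boundedness of $\dot Y$ otherwise. We combine it with (19) and with $t^{2l}|t'-t|\le t(t'-t)^2+t^{4l-1}$, and obtain
$$b_\pm(t)\cdot(P'-P)\ge c\chi t^{2k-1}-Ct(t'-t)^2.$$
This also holds, trivially, at $t=0$. Since $v\cdot\dot Y_\pm\ge c$, we have in addition $(\ell'-\ell)^2\ge c(t'-t)^2-C\chi t^{2k}$. For small $T$ it follows that
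$$\Delta(P,P')\ge c(t'-t)^2+c\chi t^{2k-1}.$$
In particular, $P=P'$ forces $t=t'$, and also $t=0$ if $\chi=1$. Finally, $\|G(P)-G(P')\|\le C|t'-t|+C\chi t^l$. This yields (17), because $1+1/\alpha>2$ and $l(1+1/\alpha)\ge2k$. ■

The economies below are completed in the same way. Suppose each agent has a concave $C^{1,\alpha}$ function on $\mathbb R^3$ with a strictly positive gradient at $0$. Translate the functions and the curves so that $0$ becomes $x_i^0=\epsilon(1,1,1)$. Put $\omega=\sum_ix_i^0$, and let $O_i$ be the open ball of radius $2n\epsilon$ about $x_i^0$, which contains $[0,\omega]$. For small $\epsilon$, assumptions (i)–(iv) hold with $D=M$. By Proposition 1, a curve that solves the process for a short time can be continued into a solution.

**Proposition 2** *For every $\alpha\in(0,1)$ there is an economy satisfying (i)–(iv), with three agents, three commodities and concave $C^{1,\alpha}$ utility functions, in which the M70 process has two solutions that follow different paths from the same strictly positive allocation.*

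**Proof** Let $\sigma$ exchange the first two coordinates of $\mathbb R^3$. Let $v$ and $v_3$ be the unit vectors in the directions $(1,\theta,\theta)$ and $(\theta,\theta,1)$. Put
$$d=\tfrac13(2v-\sigma v-v_3),\qquad\Pi\xi=\xi-\frac{v\cdot\xi}{v\cdot d}\,d.$$
The operator $B=\frac13\Pi(2I-\sigma)$ maps the plane $v^\perp$ into itself. Give this plane an orthonormal basis that depends continuously on $\theta$ and consists, at $\theta=0$, of the last two coordinate vectors. Let
$$A=\begin{bmatrix}-1&-6\\6&-1\end{bmatrix},$$
so that $\eta\cdot A\eta=-\|\eta\|^2$. At $\theta=0$ one finds
$$B=\frac16\begin{bmatrix}3&0\\-1&2\end{bmatrix},\qquad\operatorname{tr}BA=\frac16,\qquad\det BA=\frac{37}6.$$
Hence $BA$ has nonreal eigenvalues with a positive real part. Fix a small $\theta>0$ for which this remains true, and call the real part $\kappa$.

Take $k$ so large that $l=k-1$ meets the requirements of Lemma 3. Choose $\eta_0\neq0$ in $v^\perp$, and define
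$$\eta(t)=\exp\Big(\frac{k\log t}{\kappa}BA\Big)\eta_0,\qquad b=\frac{k}{\kappa t}A\eta,\qquad\xi(t)=\frac13\int_0^t(2I-\sigma)b.$$
Then $ct^k\le\|\eta\|\le Ct^k$ and $\dot\eta=Bb$, so that $\Pi\xi=\eta$. Thus $b\cdot\Pi\xi=-k\|\eta\|^2/(\kappa t)$, which gives (18). Put
$$a_\pm=\frac{v\pm b}{\|v\pm b\|},\qquad Y_\pm(t)=\frac13\int_0^t(2a_\pm-\sigma a_\pm-v_3).$$
Since $b\perp v$, $b=O(t^{k-1})$ and $\dot b=O(t^{k-2})$, the other hypotheses of Lemma 3 hold.

Let $u_1$ be the function given by the lemma, $u_2=u_1\circ\sigma$, and $u_3(x_3)=v_3\cdot x_3$. For either sign, let the agents follow $Y_\pm$, $\sigma Y_\pm$ and $-Y_\pm-\sigma Y_\pm$ respectively. Their unit gradients are then $a_\pm$, $\sigma a_\pm$ and $v_3$, and (3) holds. ■

## 5. Uniqueness and the "MDP" process

For the MDP process, a Lipschitz condition is needed on one partial derivative only.

**Proposition 3** *Assume (i)–(iv). Suppose that every agent holds some numéraire at every allocation of $U$, and that $u_{i1}=\partial u_i/\partial x_{i1}$ exists and is locally Lipschitz on $O_i$. Then the solution of the MDP process is unique.*

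Corners in the other commodities are allowed. So are kinks: $u_i$ may, for instance, be a concave $C^2$ function plus any nondecreasing concave function of $(x_{i2},\dots,x_{im})$.

**Proof** It suffices to show that two solutions $x$ and $x'$ issuing from the same point of $U$ agree for a short time. We work in small balls about the initial bundles, on which $c\le u_{i1}\le C$ and the numéraire coordinate is positive. Both solutions are Lipschitz, by Lemma 2(b). Write
$$\xi=x'-x,\qquad\tau_i=u_i(x_i')-u_i(x_i),\qquad\mu_i=u_{i1}(x_i),\qquad\mu_i'=u_{i1}(x_i').$$

(a) We first estimate $E\xi$. Let $e_1$ be the first coordinate vector, and choose $\theta_i=O(\|\xi\|)$ such that $u_i(x_i'-\theta_ie_1)=u_i(x_i)$. By the mean value theorem and the Lipschitz condition, $\theta_i=\tau_i/\mu_i+O(\|\xi\|^2)$. Since $v_{i1}=1$, (2) gives
$$v_i\cdot\xi_i\ge\theta_i\ge\tau_i/\mu_i-C\|\xi\|^2.$$
Symmetrically, $-v_i'\cdot\xi_i\ge-\tau_i/\mu_i'-C\|\xi\|^2$. Now $\tau_i(1/\mu_i-1/\mu_i')=O(\|\xi\|^2)$. Adding these inequalities, and using (5) and $\sum_i\xi_i=0$, we get
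$$\frac d{dt}\,\tfrac12\|E\xi\|^2=\sum_i(v_i'-v_i)\cdot\xi_i\le C\|\xi\|^2.\tag{20}$$

(b) We next estimate the numéraire coordinates. Put
$$S(t)=\int_0^t\big(\|E\dot x'\|^2-\|E\dot x\|^2\big),\qquad J(t)=\int_0^t\big(|S|+\|\xi\|\big).$$
As $q_{i1}=\mu_i$, Lemma 1 gives
$$\dot\tau_i=\delta_i\mu_i\dot S+\delta_i(\mu_i'-\mu_i)\|E\dot x'\|^2.$$
The function $\mu_i$ is Lipschitz in $t$, so integration by parts yields $\tau_i=\delta_i\mu_iS+O(J)$. On the other hand, $\tau_i=\tilde\mu_i\xi_{i1}+O(\|E\xi\|)$ for some $\tilde\mu_i\in[c,C]$. Hence
$$\xi_{i1}=\delta_i(\mu_i/\tilde\mu_i)S+O(\|E\xi\|+J).$$
The left sides add up to zero, while $\sum_i\delta_i\mu_i/\tilde\mu_i\ge c$. This bounds first $S$ and then each $\xi_{i1}$, so that
$$\dot J=|S|+\|\xi\|\le C(\|E\xi\|+J).\tag{21}$$

(c) By (20) and (21), the function $H=\|E\xi\|^2+J^2$ satisfies $\dot H\le CH$ and $H(0)=0$. Thus $H=0$, and $\xi=0$. ■

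Here too the Lipschitz condition cannot be weakened to a Hölder condition. In the following example, two agents make the surplus oscillate, and this drives two identical agents apart.

**Proposition 4** *For every $\alpha\in(0,1)$ there is an economy satisfying (i)–(iv), with four agents, three commodities and concave $C^{1,\alpha}$ utility functions, in which the MDP process with $\delta_i=1/4$ has two solutions that separate immediately from the same strictly positive allocation.*

**Proof** (a) Choose $L\ge3$ with $(1-1/L)(1+1/\alpha)\ge2$. Then choose $k$ so large that $l=k-L$ meets the requirements of Lemma 3; in particular $k\ge3L$. Let $\varphi(t)=t^{1-L}$ and
$$I_j(t)=(k+1)\int_0^t\frac{\cos j\varphi(s)}s\,ds,\qquad j=2,4.$$
Integration by parts shows that these improper integrals converge and are $O(t^{L-1})$. For small $t$, define
$$w=\tfrac53e^{8I_2},\qquad r=t^ke^{2I_2+I_4},\qquad\zeta=(\zeta_1,\zeta_2)=r\,(w^{-1/2}\cos\varphi,\ \sin\varphi).$$
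Then $\zeta=O(t^k)$, $\dot\zeta=O(t^l)$ and $\ddot\zeta=O(t^{k-2L})$. Differentiating $w\zeta_1^2+\zeta_2^2=r^2$, and using $4\cos2\varphi\cos^2\varphi=1+2\cos2\varphi+\cos4\varphi$, we find
$$w\zeta_1\dot\zeta_1+\zeta_2\dot\zeta_2=r^2\Big(\frac{\dot r}r-\frac{\dot w}{2w}\cos^2\varphi\Big)=-\frac{r^2}t.\tag{22}$$

Define $\beta=1/(w-1)$ and $\rho=\sqrt{2\beta-2}$, so that $\rho(0)=1$. We prescribe the normalized gradients
$$v_1,v_2=(1,4,3)\pm(0,\dot\zeta_1,\dot\zeta_2),\qquad v_3,v_4=(1,\,2,\,3\pm\rho).$$
Their mean is $p=(1,3,3)$, and each agent's share of the surplus is $\gamma_i=\beta+\frac12\|\dot\zeta\|^2$. Let $Y_1,\dots,Y_4$ be the curves obtained by integrating (4) from $0$.

(b) The curves $Y_1,Y_2$ and the vectors $v_1,v_2$ satisfy the hypotheses of Lemma 3, with
$$v=(1,4,3),\quad b=(0,\dot\zeta_1,\dot\zeta_2),\quad d=(\beta-4,1,0),\quad\xi=(-5\zeta_1-3\zeta_2,\ \zeta_1,\ \zeta_2).$$
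The order estimates follow from (a) and $\dot\beta=O(1/t)$. Moreover $v\cdot d=\beta$, $v\cdot\xi=-\zeta_1$ and $1+1/\beta=w$, so the left side of (18) is the quantity (22). We give agents 1 and 2 the same utility function, provided by the lemma.

(c) For $i=3,4$, put $\mu=e^{-t}/\beta$. At $Y_i(t)$, prescribe $G(t)=\mu(t)v_i(t)$ and $f(t)=\int_0^tG\cdot\dot Y_i$. Then
$$\Delta(Y_i(t),Y_i(t'))=\int_t^{t'}(G(t)-G(s))\cdot\dot Y_i(s)\,ds.$$
We have $v_i(t)\cdot\dot Y_i(s)=\gamma_i(s)+\rho(s)(\rho(t)-\rho(s))$ and $\beta=1+\rho^2/2$. So the integrand equals
$$e^{-t}-e^{-s}-\tfrac12\mu(t)(\rho(t)-\rho(s))^2+\tfrac12\|\dot\zeta(s)\|^2(\mu(t)-\mu(s)).\tag{23}$$

Let $\bar t=\max\{s,t\}$. Since $w-w(0)=O(t^{L-1})$ and $\dot w=O(1/t)$,
$$|w(t)-w(s)|\le C\min\{\bar t^{\,L-1},\ |t-s|/\bar t\,\}\le C|t-s|^{1-1/L}.$$
The last two terms of (23) are thus $O(|t-s|^{4/3})$ and $O(s^{2l-1}|t-s|)$. On a short interval it follows that $\Delta\ge(t'-t)^2/4$. Adding this inequality for $(t,t')$ and $(t',t)$ shows that $Y_i$ is one-to-one. Also $\|G(t)-G(t')\|\le C|t-t'|^{1-1/L}$. By the choice of $L$, (17) holds, and it provides $u_3$ and $u_4$.

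(d) The four curves now solve the MDP process for a short time. Agents 1 and 2 have the same utility function, initial bundle and share, but their bundles differ for all small $t>0$. Interchanging them gives a second solution. ■

## 6. Concluding remarks

Equation (8) shows that the two processes are closer than their formulas suggest, since each distributes the surplus $\|Ed\|^2$. The MDP process does so in fixed proportions. In the M70 process each agent keeps half of his own contribution $\|d_i\|^2$, and the remaining halves are pooled and divided equally. The convexity of these shares is what allows individual monotonicity to survive kinks and corners.

The bound (11) has a planning interpretation. An authority that knows only $\omega$ can announce in advance a date by which a given fraction of the resources, at most, is still wasted. No bound that is uniform in preferences can be of smaller order. To see this, give two agents the bundle $(1,1)$ and the utilities $x_{i1}+(1\pm\theta)x_{i2}$. Either process moves at speed $O(\theta)$, so at time $t=c/\theta$ all holdings are still at least $1/2$. Exchanging half a unit of one commodity for half a unit of the other would then raise both utilities by $\theta/2$. The waste at time $t$ is therefore at least of order $\theta$, that is, of order $1/t$.

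Propositions 2 and 4 show that uniqueness cannot be added to Proposition 1. Two questions are not settled here. One is whether the M70 solution is unique when utilities are smooth but corners are reached. The other is whether solutions exist for all continuous, monotone and convex preferences, without the regularity assumption (i).
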